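# The X-Learner Conjecture Is True for Bounded Effects and Regular Noise, and Its Rate Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of heterogeneous treatment effects often have many controls and few treated units. The X-learner of Künzel, Sekhon, Bickel and Yu was designed for this case. Suppose that $N$ observations suffice to learn either response function with squared error $N^{-a_\mu}$, and to learn the treatment effect with error $N^{-a_\tau}$ when the other group's response is known. Künzel et al. conjectured that, under conditions left open, an X-learner with $m$ controls and $n$ treated units has error $O(m^{-a_\mu}+n^{-a_\tau})$. Existing proofs of such bounds need a stable second stage or a function class of controlled complexity. We prove the conjecture for every family in which the effect is bounded and its rate holds under some regular noise law, such as the Gaussian. We also show that no estimator improves this rate in the worst case, and that the conjecture becomes false if either condition is removed. The upper bound follows from a general reduction, which makes an arbitrary learner for a bounded regression function tolerate misspecification and heavy tails while preserving its rate, with no logarithmic loss.

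## 1 Introduction

The conditional average treatment effect is the difference $\tau=\mu_1-\mu_0$ between the mean outcomes of treated and control units with the same covariates. It is often a much simpler function than either $\mu_0$ or $\mu_1$. Control records are also often cheap, while treated units are scarce. One would like to spend the $m$ controls on the complicated function $\mu_0$ and the $n\ll m$ treated units on the simple function $\tau$.

The *T-learner* fits the two responses separately and subtracts them. Its error is dominated by the treated group, so it would have the same guarantee if all but $n$ controls were discarded. The *X-learner* [KSBY19] subtracts the fitted control response from each treated outcome and regresses the differences on the covariates. Its first regression should cost $m^{-a_\mu}$ and its second $n^{-a_\tau}$. Künzel et al. conjectured that, under some conditions, suitable base learners attain the sum of these rates. They proved this for linear effects and for Lipschitz responses.

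The difficulty is that the second regression is misspecified. Its regression function is $\tau$ plus the error of the first stage. That error is small in mean square but otherwise arbitrary, and a learner that is accurate on correctly specified data need not tolerate it. This leaves the following question.

> *Do the rates of the two regression problems, with no further knowledge of their structure, determine how well the treatment effect can be learned?*

**Our contributions.** We answer the question in terms of two conditions. Condition (B) says that $\tau$ is bounded. Condition (N) says that its rate is attainable under one regular noise law. The latter is automatic for Gaussian noise of a fixed variance, and for models that restrict the noise only through a variance bound.

Under (B) and (N) we prove the conjecture for all $a_\mu,a_\tau\in(0,1]$. The covariate space, the responses and the structure of the effect are arbitrary. We then construct a single family satisfying both conditions on which every estimator has risk at least of order $m^{-a_\mu}+n^{-a_\tau}$, for all $m\ge n$. Finally, we give a counterexample to the conjecture for the removal of each condition. Table 1 summarizes the results.

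| Conditions | Best rate valid for every family | Sample sizes | Attained by |
|---|---|---|---|
| (B) and (N) | $m^{-a_\mu}+n^{-a_\tau}$ | all $m\ge n$ | X-learner |
| (B) only | $n^{-a_\mu}$ | all $m\ge n$ | T-learner with $n$ controls |
| (N) only | $n^{-a_\mu}$ | $n\le m\le n^{1/a_\tau}$ | T-learner with $n$ controls |

**Table 1.** Rates for $a_\mu<a_\tau$. Each row is tight up to constants.

Our second stage never passes the misspecified outcomes to the given learner. It runs that learner on small simulated samples and uses the real outcomes only to weight the resulting fits. Repeating this step contracts the error to the conjectured level.

## 2 Related work

Several papers extend the two cases proved in [KSBY19]. Kennedy [Ken23] analyzes regression on estimated outcomes under a stability condition on the second stage, which he verifies for linear smoothers. Curth and van der Schaar [CvdS21] use this approach for a variant of the X-learner. Nie and Wager [NW21] treat kernel classes using a different loss. Foster and Syrgkanis [FS23] allow any second stage that has an excess risk guarantee for the estimated loss, and derive such guarantees from entropy or Rademacher bounds. These results need more than a rate on correctly specified data. To our knowledge, the conjectured bound has not previously been derived from such a rate.

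For Hölder classes, minimax rates are studied by Gao and Han [GH20], Kennedy et al. [KBRW24], and Liu and Neykov [LN26]. Specialized estimators can beat the conjectured rate there. Our optimality statement concerns the worst family with given exponents. It is closer to the structure-agnostic lower bounds of [BKW23, JS24], which use neighborhoods of a pilot estimate whose radius is the estimation error at the sample size in question. We need one fixed family that is learnable at the prescribed rates at every sample size.

When the covariate law is known, metric entropy provides both minimax rates and estimators that tolerate misspecification [YB99, Bir06]. Rakhlin, Sridharan and Tsybakov [RST17] treat unknown covariate laws under empirical entropy bounds. The closest idea to our reduction is that of Hopkins et al. [HKLM22], who run a realizable learner on all labelings of an unlabeled sample and validate the outputs. We replace this enumeration by a bootstrap distribution and iterate, which preserves the rate. Our validation step is progressive exponential weighting [Cat04, JRT08, Aud09] with a truncation in the manner of Catoni [Cat12]. Bootstrap samples smaller than the data set are classical [BGvZ97].

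Our lower bounds use three known devices. The first is a hypercube argument that perturbs only the law of the smaller group, as in the label shift bound of Chatterji, Haque and Hashimoto [CHH22]. The second is a correlated perturbation of treatment assignment and response [RR97, RTLvdV09]. The third is approximation of a mixture by a few random components [Wyn75].

## 3 Setting

### 3.1 Problem setup

An *instance* $P$ specifies a law for $(X,Y)$ in each group $w\in\{0,1\}$:
$$X\sim P_w,\qquad Y=\mu_w(X)+\xi,\qquad \mathbb E[\xi\mid X]=0,\qquad \mathbb E[\xi^2\mid X]\le\sigma^2 .$$
The covariate laws overlap, in the sense that $\kappa^{-1}P_0\le P_1\le\kappa P_0$. A *family* $\mathcal P$ is a set of instances with common constants $\sigma$ and $\kappa$.

We observe $m$ draws from group $0$ and $n$ draws from group $1$, all independent. This is an i.i.d. study conditioned on its group sizes. Under ignorability, the treatment effect is $\tau=\mu_1-\mu_0$. We write $\|f\|_Q^2=\int f^2\,dQ$.

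A *learner* maps a regression sample to a function, jointly measurably in the sample and the argument. A set of laws of $(X,Y)$ *has rate $a$* if there are a learner and a constant $C$ such that
$$\mathbb E\|\hat g_N-g\|_Q^2\le CN^{-a}$$
for every sample size $N\ge1$ and every law in the set. Here $Q$ is the law of $X$ and $g(x)=\mathbb E[Y\mid X=x]$.

Following [KSBY19], for $a_\mu,a_\tau\in(0,1]$ we write $\mathcal P\in\mathsf S(a_\mu,a_\tau)$ if, as $P$ ranges over $\mathcal P$:

1. the laws of $(X,Y)$ in each group have rate $a_\mu$;
2. the laws of $(X,\,Y-\mu_0(X))$ in group $1$ have rate $a_\tau$, and so do the laws of $(X,\,\mu_1(X)-Y)$ in group $0$.

We call the outcomes in item 2 *oracle outcomes*. Their regression function is $\tau$. Below, $c,C>0$ denote constants that do not depend on sample sizes.

### 3.2 The X-learner and the conjecture

The X-learner first fits $\hat\mu_0$ on the controls and $\hat\mu_1$ on the treated units. It then regresses $Y-\hat\mu_0(X)$ on $X$ in the treated group to obtain $\hat\tau_1$, and $\hat\mu_1(X)-Y$ on $X$ in the control group to obtain $\hat\tau_0$. It returns a convex combination of the two. The learners used in these regressions are its *base learners*.

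**Conjecture** ([KSBY19], in our notation). *Under suitable conditions on $\mathcal P\in\mathsf S(a_\mu,a_\tau)$, there are base learners for which $\hat\tau_1$ has mean squared error $O(m^{-a_\mu}+n^{-a_\tau})$ and $\hat\tau_0$ has mean squared error $O(n^{-a_\mu}+m^{-a_\tau})$, uniformly over $\mathcal P$.*

For comparison, the T-learner $\hat\mu_1-\hat\mu_0$ has error $O(m^{-a_\mu}+n^{-a_\mu})$ on every such family, by overlap and the triangle inequality.

### 3.3 Two conditions

**(B) Bounded effects.** There is $B>0$ such that $|\tau|\le B$ for every instance.

A *regular noise law* is a Markov kernel $K(\cdot\mid x,t)$ on $\mathbb R$ with mean $t$ such that, for some $L>0$,
$$\mathrm{KL}\big(K(\cdot\mid x,t)\,\|\,K(\cdot\mid x,t')\big)\le L(t-t')^2. \tag{1}$$
Under (B), it need only be defined for $|t|\le B$. One example is $\mathcal N(t,s^2)$, with $L=1/(2s^2)$. Another is the law on $\{-2B,2B\}$ with mean $t$, with $L=1/(3B^2)$.

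**(N) The rate holds under regular noise.** There is a regular noise law $K$ such that, for each $w$, the laws
$$X\sim P_w,\qquad Y\mid X\sim K(\cdot\mid X,\tau(X)),\qquad P\in\mathcal P,$$
have rate $a_\tau$.

The observed noise need not follow $K$. Condition (N) already follows from $\mathcal P\in\mathsf S(a_\mu,a_\tau)$ if, for some fixed $s>0$, each instance stays in $\mathcal P$ when its noise is replaced by $\mathcal N(0,s^2)$. In particular, it adds nothing when the noise is restricted only by an upper bound on its variance, a higher moment, or its sub-Gaussian norm.

## 4 Lower bounds on the minimax risk

**Risk and minimax risk.** Let $\bar P=(P_0+P_1)/2$ and define
$$\mathsf{Risk}(\hat\tau;P)=\mathbb E\|\hat\tau-\tau\|_{\bar P}^2,\qquad \mathsf{Minimax}_{m,n}(\mathcal P)=\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathsf{Risk}(\hat\tau;P).$$
The infimum ranges over all estimators. Replacing $\bar P$ by another mixture of $P_0$ and $P_1$, such as the population law, changes the risk by a factor of at most $\kappa$. The families in this section have covariates in $[0,1]$, $\sigma=1$ and $\kappa=2$.

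### 4.1 The conjectured rate cannot be improved

**Theorem 4.1.** *Let $0<a_\mu\le a_\tau\le1$. There is a family $\mathcal P\in\mathsf S(a_\mu,a_\tau)$ with binary outcomes, satisfying (B) and (N), such that for all $m\ge n\ge1$,*
$$\mathsf{Minimax}_{m,n}(\mathcal P)\ge c\,(m^{-a_\mu}+n^{-a_\tau}).$$

The proof is in Appendix B.1. The main point is the first term, which is present even when $\tau$ has a parametric rate. On a region of mass about $m^{-a_\mu}$, we make a constant effect indistinguishable from confounding. The region holds about $m^{1-a_\mu}$ observations, so $\exp(O(m^{1-a_\mu}))$ possible responses suffice to hide the effect. That number is just small enough to keep the responses learnable at rate $a_\mu$.

### 4.2 Neither condition can be removed

**Theorem 4.2.** *Let $0<a_\mu<1$. There is a family $\mathcal P\in\mathsf S(a_\mu,1)$ with binary outcomes and $P_0=P_1$, satisfying (B), such that for all $m,n\ge1$,*
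$$\mathsf{Minimax}_{m,n}(\mathcal P)\ge n^{-a_\mu}/400 .$$

The proof is in Appendix B.2. On this family, no number of additional controls improves the rate of the T-learner. The example is artificial: the exact value of an oracle outcome encodes $\tau$. It shows that the definition of $\mathsf S(a_\mu,a_\tau)$ admits rates that depend on infinite precision, which (N) excludes.

**Theorem 4.3.** *Let $0<a_\mu<a_\tau\le1$. There is a family $\mathcal P\in\mathsf S(a_\mu,a_\tau)$ satisfying (N) with Gaussian $K$ such that for all $m\ge n\ge1$,*
$$\mathsf{Minimax}_{m,n}(\mathcal P)\ge c\min\{n^{-a_\mu},\,m^{-a_\mu a_\tau}\}.$$

The proof is in Appendix B.3. If $a_\tau<1$ and $m=\lfloor n^{1/a_\tau}\rfloor$, this bound has order $n^{-a_\mu}$. The conjectured rate $n^{-a_\mu/a_\tau}+n^{-a_\tau}$ is polynomially smaller. In this example the effect is large on a rarely sampled region. With oracle outcomes, its value there can be deduced from a second region, but in the actual study that second region is confounded.

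## 5 Upper bounds on the risk for the subsampled bootstrap learner

Fix $B$, $\sigma$, a regular noise law $K$ and a learner $\mathcal A$. Clipping the output of $\mathcal A$ to $[-B,B]$ and averaging over its internal randomness cannot increase its risk for targets bounded by $B$. We therefore take $\mathcal A$ to be deterministic and bounded by $B$. Set
$$V=32B^2+4\sigma^2,\qquad \eta=\frac1{16V},\qquad q=\lceil104VL\rceil,\qquad \psi(z)=\max\{-1,\min\{z,1\}\}.$$

**Weighting procedure.** The input consists of functions $(f_y)$ bounded by $B$, a prior $\pi$ on the index $y$, and observations $(X_t,D_t)_{t=1}^T$. Starting from $\pi_1=\pi$, define
$$\bar f_t=\int f_y\,\pi_t(dy),\qquad z_t(y)=\eta\Big[(D_t-\bar f_t(X_t))^2-(D_t-f_y(X_t))^2\Big],$$
and update $\pi_{t+1}(dy)\propto e^{\psi(z_t(y))}\pi_t(dy)$. The output is $T^{-1}\sum_{t=1}^T\bar f_t$.

**Subsampled bootstrap learner.** The learner $\mathcal A^\sharp$ receives $n$ observations $(X,D)$. If $n\le q$, it returns $0$. Otherwise, let $J\ge0$ be the largest integer with $(q+1)(2^{J+1}-1)\le n$, and set $\hat f_{-1}=0$. For $j=0,\dots,J$:

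1. Take $N=2^j$ unused observations. Keep their covariates $x_1,\dots,x_N$ and discard their outcomes.
2. For $y\in\mathbb R^N$, let $f_y$ be the output of $\mathcal A$ on $(x_i,y_i)_{i\le N}$. Let the prior be the bootstrap law
$$\pi=\bigotimes_{i=1}^N K\big(\cdot\mid x_i,\hat f_{j-1}(x_i)\big).$$
3. Run the weighting procedure on $qN$ further unused observations, and call its output $\hat f_j$.

The learner returns $\hat f_J$.

### 5.1 An upper bound for misspecified regression

**Theorem 5.1.** *Let $Q$ be a covariate law, let $|\tau|\le B$, and let $a\in(0,1]$. Suppose that for every $N\ge1$, the output $\hat g_N$ of $\mathcal A$ on $N$ draws of $X\sim Q$, $Y\mid X\sim K(\cdot\mid X,\tau(X))$ satisfies $\mathbb E\|\hat g_N-\tau\|_Q^2\le C_0N^{-a}$.*

*Let $(X,D)$ have any law with $X\sim Q$, $\mathbb E[D\mid X]=\tau(X)+b(X)$ and $\mathrm{Var}(D\mid X)\le\sigma^2$. Then the output $\hat f$ of $\mathcal A^\sharp$ on $n$ independent copies of $(X,D)$ satisfies*
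$$\mathbb E\|\hat f-\tau\|_Q^2\le18\|b\|_Q^2+(6C_0+B^2)\left(\frac{4(q+1)}{n}\right)^{a}.$$

The proof is in Appendix C.1. The function $b$ may be unbounded. The procedure does not use $Q$, $a$, $C_0$ or $\|b\|_Q$, so it inherits any adaptivity of $\mathcal A$ to these rates.

To see why it works, suppose that the current estimate has squared error $\Delta$. By (1), a correctly specified sample of size $N$ is at divergence at most $LN\Delta$ from the bootstrap sample. Weighting on $qN$ observations competes with the fit from the correct sample at an extra cost of order $VL\Delta/q$. Because the bootstrap sample is smaller by the factor $q$, this cost is at most $\Delta/4$.

### 5.2 An upper bound for the X-learner

**Theorem 5.2.** *Let $a_\mu,a_\tau\in(0,1]$, and let $\mathcal P\in\mathsf S(a_\mu,a_\tau)$ satisfy (B) and (N). Use any learners of rate $a_\mu$ in the first stage. In the second stage for group $w$, use $\mathcal A_w^\sharp$, where $\mathcal A_w$ is any learner attaining the rate in (N). Then for all $m,n\ge1$ and $P\in\mathcal P$,*
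$$\mathsf{Risk}(\hat\tau_1;P)\le C(m^{-a_\mu}+n^{-a_\tau}),\qquad \mathsf{Risk}(\hat\tau_0;P)\le C(n^{-a_\mu}+m^{-a_\tau}).$$

This is the conjectured statement, and we prove it in Appendix C.2. For $m\ge n$ and $a_\mu\le a_\tau$, it matches Theorem 4.1. Consequently, order $n^{a_\tau/a_\mu}$ controls suffice to reach the oracle rate $n^{-a_\tau}$ on every such family, and that many are necessary on some family.

## 6 Consequences beyond the X-learner

Taking $b=0$ in Theorem 5.1 gives a statement about ordinary regression. Consider any set of pairs $(Q,g)$ with $|g|\le B$. If it has rate $a\le1$ under Gaussian noise, then it has rate $a$ under all noise of bounded conditional variance. Heavy tails and heteroscedasticity affect only the constant.

The theorem also applies to the DR-learner [Ken23]. Consider i.i.d. observations $(X,W,Y)$ with bounded outcomes and propensity score $e$. Suppose that an independent sample provides uniformly bounded estimates $\hat\mu_0,\hat\mu_1$ and an estimate $\hat e$ bounded away from $0$ and $1$. The outcome
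$$D=\hat\mu_1-\hat\mu_0+\frac{W(Y-\hat\mu_1)}{\hat e}-\frac{(1-W)(Y-\hat\mu_0)}{1-\hat e}$$
then has bounded conditional variance and conditional bias
$$b=(\hat e-e)\left(\frac{\hat\mu_1-\mu_1}{\hat e}+\frac{\hat\mu_0-\mu_0}{1-\hat e}\right).$$
If $\mathcal A$ learns $\tau$ at rate $a$ under regular noise and the population covariate law $Q$, then $\mathcal A^\sharp$ applied to $n$ such outcomes has error at most
$$C\Big(n^{-a}+\sum_{w}\mathbb E\|(\hat e-e)(\hat\mu_w-\mu_w)\|_Q^2\Big).$$
No stability assumption on $\mathcal A$ is needed.

## 7 Discussion

For bounded effects whose rate holds under regular noise, the two regression exponents determine the worst-case risk, and the X-learner attains it. Without either condition, there are families on which a much larger control group does not improve the rate at all.

Like the conjecture, our upper bound is statistical. The weighting procedure integrates over a bootstrap law, and we do not know how to evaluate it efficiently for a general learner. Our results also leave open whether (B) can be removed at the endpoint $a_\tau=1$. The linear case in [KSBY19] shows that boundedness is unnecessary for some families with that exponent.

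## Appendix A. Technical tools

### A.1 The weighting procedure

**Lemma A.1.** *Let $|\tau|\le B$. Let $(X_t,D_t)_{t\le T}$ be i.i.d. with $X_t\sim Q$, conditional mean $\tau+b$, and conditional variance at most $\sigma^2$. For every fixed distribution $\rho$ on the indices, the output $\hat f$ of the weighting procedure satisfies*
$$\mathbb E\|\hat f-\tau\|_Q^2\le3\int\|f_y-\tau\|_Q^2\,\rho(dy)+13\|b\|_Q^2+\frac{26V\,\mathrm{KL}(\rho\|\pi)}{T}.$$

**Proof.** We may assume that the right side is finite. Checking the cases $|z|\le1$, $z>1$ and $z<-1$ gives
$$e^{\psi(z)}\le1+z+z^2,\qquad \psi(z)\ge z-z^2. \tag{2}$$

Let $\mathbb E_t$ denote expectation given $X_t$ and the earlier observations. Write $u=f_y-\tau$ and $\bar u=\bar f_t-\tau$, and evaluate $u,\bar u,b$ at $X_t$. With $\xi=D_t-\tau(X_t)-b$, we have
$$z_t=\eta(u-\bar u)(2b+2\xi-u-\bar u).$$
Hence
$$\mathbb E_tz_t=\eta\big[\bar u^2-u^2+2b(u-\bar u)\big]. \tag{3}$$
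Since $|u+\bar u|\le4B$ and $|u-\bar u|\le2B$,
$$\mathbb E_tz_t^2\le\eta^2(u-\bar u)^2(8b^2+32B^2+4\sigma^2)\le\frac{\eta}{16}\big[(u-\bar u)^2+b^2\big]. \tag{4}$$

Let $Z_t=\int e^{\psi(z_t)}d\pi_t$. By (2), $\log Z_t\le\int(z_t+z_t^2)\,d\pi_t$. Because $\bar u=\int u\,d\pi_t$, the integral of (3) under $\pi_t$ equals $-\eta\int(u-\bar u)^2d\pi_t$. Together with (4), this yields
$$\mathbb E\log Z_t\le\frac{\eta}{16}\|b\|_Q^2. \tag{5}$$

For a bound in the other direction, use $2|b(u-\bar u)|\le(u-\bar u)^2/8+8b^2$. By (2)–(4),
$$\frac{\mathbb E_t\psi(z_t)}{\eta}\ge\bar u^2-u^2-\frac3{16}(u-\bar u)^2-\frac{129}{16}b^2\ge\frac58\bar u^2-\frac{11}8u^2-\frac{129}{16}b^2. \tag{6}$$

The normalizing constants telescope, and the Donsker–Varadhan inequality gives
$$\sum_t\log Z_t=\log\int e^{\sum_t\psi(z_t)}\,d\pi\ge\int\sum_t\psi(z_t)\,d\rho-\mathrm{KL}(\rho\|\pi).$$
Take expectations, insert (5) and (6), and divide by $\eta T$:
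$$\frac5{8T}\sum_t\mathbb E\|\bar f_t-\tau\|_Q^2\le\frac{11}8\int\|f_y-\tau\|_Q^2\,d\rho+\frac{65}{8}\|b\|_Q^2+\frac{16V\,\mathrm{KL}(\rho\|\pi)}T.$$
Multiplying by $8/5$ and using convexity of the squared norm completes the proof. ∎

### A.2 Verifying rates

**Lemma A.2.** *Let $a\in(0,1]$, and consider sets of laws whose regression functions and conditional variances are bounded by $1$ in absolute value.*

1. *Suppose that for each $N$ there is a finite set $F_N$ of functions bounded by $1$, with $\log|F_N|\le CN^{1-a}$, such that $\min_{f\in F_N}\|f-g\|_Q^2\le CN^{-a}$ for every law in the set. Then the set has rate $a$.*
2. *The union of two sets of rate $a$ has rate $a$.*

**Proof.** For the first claim, apply Lemma A.1 with $\tau=g$, $b=0$, $\pi$ uniform on $F_N$, and $\rho$ a point mass at the best approximation. For the second, run both learners on half of the sample and clip their outputs. Apply Lemma A.1 to these two functions on the other half, at an extra cost of $O(1/N)$. For $N=1$, return $0$. ∎

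We will also use that, for fixed $\alpha,\beta,c>0$,
$$\sum_{j\ge0}2^{-j\alpha}\exp(-cN2^{-j\beta})\le CN^{-\alpha/\beta}. \tag{7}$$
To verify this, split the sum at $2^{j\beta}=N$. Above that point, bound the exponential by $1$. Below it, use $e^{-cx}\le Cx^{-2\alpha/\beta}$. Both resulting sums are geometric.

### A.3 A two-point inequality

Let $M^0,M^1$ be two laws of the data, and let $\tau^0,\tau^1$ be functions. In any $L^2$ norm,
$$\tfrac12\,\mathbb E_{M^0}\|\hat\tau-\tau^0\|^2+\tfrac12\,\mathbb E_{M^1}\|\hat\tau-\tau^1\|^2\ge\tfrac14\|\tau^0-\tau^1\|^2\big(1-\mathrm{TV}(M^0,M^1)\big). \tag{8}$$
This follows by integrating $\|\hat\tau-\tau^0\|^2+\|\hat\tau-\tau^1\|^2\ge\|\tau^0-\tau^1\|^2/2$ against the measure $\min\{M^0,M^1\}$.

## Appendix B. Proofs of the lower bounds

Unless stated otherwise, outcomes in this appendix take values in $\{-1,1\}$. Their conditional laws are then determined by their means, and their noise is conditionally sub-Gaussian with variance proxy $1$. Norms without a subscript refer to Lebesgue measure.

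### B.1 Proof of Theorem 4.1

We build one family for each term of the bound and then take their union.

**Step functions.** For $a\in(0,1]$ and $n\ge1$, let $k=\lceil n^{1-a}\rceil$ and $h=1/(8\lceil n^{a/2}\rceil)$. Partition $[0,1]$ into $k$ equal intervals. Let $\mathcal T_{a,n}$ consist of the $2^k$ functions that equal $h$ or $-h$ on each interval, and put $\mathcal T_a=\bigcup_n\mathcal T_{a,n}$.

For $\tau\in\mathcal T_a$, let $P^\tau$ be the instance with uniform covariates in both groups, $\mu_0=0$ and $\mu_1=\tau$.

**Lemma B.1.** *Under noise of conditional variance at most $1$, regression over $\mathcal T_a$ has rate $a$. If $a<1$, so does regression over $\{\tau+\theta:\tau\in\mathcal T_a,\ \theta\in[0,1/4]\}$. Moreover, for all $m,n$ and every estimator,*
$$\max_{\tau\in\mathcal T_{a,n}}\mathsf{Risk}(\hat\tau;P^\tau)\ge n^{-a}/400 .$$

**Proof.** If $a=1$, the functions are constant and the sample mean has rate $1$.

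If $a<1$, take $F_N=\{0\}\cup\bigcup_{n\le N}\mathcal T_{a,n}$. It has at most $1+N2^{\lceil N^{1-a}\rceil}$ elements and approximates $\mathcal T_a$ uniformly within $N^{-a/2}$. Lemma A.2 applies. To allow the shift $\theta$, add to these functions the multiples of $1/(4N)$ in $[0,1/4]$. This increases $\log|F_N|$ by at most $\log(N+1)=O(N^{1-a})$.

For the lower bound, consider two members of $\mathcal T_{a,n}$ that differ on one interval. Their control samples have the same law. Bounding KL by $\chi^2$ for a single treated outcome shows that the divergence between the full samples is at most
$$\frac nk\cdot\frac{4h^2}{1-h^2}\le\frac4{63}.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Applying (8) on that interval gives an average error there of at least $3h^2/(4k)$. Average over the other signs and sum over the intervals. The average risk is at least $3h^2/4$, and $h\ge n^{-a/2}/16$. ∎

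**Confounded instances.** Assume that $a_\mu<1$. Choose disjoint intervals $I_j\subset[0,1/2]$, for $j\ge0$, of lengths
$$v_j=\tfrac12(1-2^{-a_\mu})\,2^{-ja_\mu}.$$
Divide $I_j$ into $d_j=16\cdot4^j$ equal cells. For $s\in\{-1,1\}^{d_j}$, let $\phi_s$ equal $s_i$ on the left half of cell $i$, equal $-s_i$ on its right half, and vanish outside $I_j$.

Define two instances $P^{j,s,0}$ and $P^{j,s,1}$. Both have uniform control covariates and $\mu_0=\phi_s/4$. They differ as follows:

- In $P^{j,s,0}$, the treated covariate density is $1+\phi_s/2$ and the effect is $0$.
- In $P^{j,s,1}$, the treated covariates are uniform and the effect is $\tau_j=\mathbf 1_{I_j}/8$.

In either group of either instance, every cell has probability equal to its length.

**Lemma B.2.** *For each $j$ there is a list $\Sigma_j$ of sign vectors with $\log|\Sigma_j|\le2^{j(1-a_\mu)}+5$ and the following property. For $r\in\{0,1\}$, let $M_j^r$ be the law of the data from $P^{j,s,r}$, with $s$ drawn uniformly from $\Sigma_j$. Whenever $m,n\le2^j$,*
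$$\mathrm{TV}(M_j^0,M_j^1)\le1/4 .$$

**Proof.** Discarding observations cannot increase total variation, so take $m=n=2^j$. Let $\nu$ be the uniform law on $[0,1]\times\{-1,1\}$. Relative to $\nu$, a control observation has density $1+y\phi_s/4$ under both hypotheses. A treated observation has density
$$1+\frac y8\mathbf 1_{I_j}+\Big(\frac12+\frac y4\Big)\phi_s\quad\text{if } r=0,\qquad\qquad 1+\frac y8\mathbf 1_{I_j}+\frac y4\phi_s\quad\text{if } r=1. \tag{9}$$

First draw $s$ uniformly from the whole cube, and call the resulting mixtures $\tilde M^0,\tilde M^1$. If no two observations share a cell, each sign occurs in at most one factor of the likelihood. Averaging then deletes the terms containing $\phi_s$, so the two mixture densities agree by (9). Under either mixture, some pair shares a cell with probability at most $\binom{2m}{2}/d_j\le1/8$. Therefore $\mathrm{TV}(\tilde M^0,\tilde M^1)\le1/8$.

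Next we reduce the number of sign vectors. Each single-observation density $p$ equals $1$ outside $I_j$ and lies in $[0,2]$ on $I_j$. Thus
$$\int p^2\,d\nu=1+\int(p-1)^2\,d\nu\le1+v_j.$$
The density of the full sample consequently has second moment at most $e^{2mv_j}$ under $\nu^{\otimes 2m}$.

Form $\Sigma_j$ from $R=\lceil64e^{2mv_j}\rceil$ independent uniform sign vectors. The density of $M_j^r$ is an average of $R$ independent unbiased estimates of the density of $\tilde M^r$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{TV}(M_j^r,\tilde M^r)\le\frac12\sqrt{e^{2mv_j}/R}\le\frac1{16}.$$
For some list, these two distances sum to at most $1/8$. The triangle inequality gives the claimed bound. Finally, $\log R\le2mv_j+\log65\le2^{j(1-a_\mu)}+5$. ∎

Fix these lists, and let $\mathcal P_{\mathsf{conf}}=\{P^{j,s,r}:j\ge0,\ s\in\Sigma_j,\ r\in\{0,1\}\}$.

**Lemma B.3.** *The family $\mathcal P_{\mathsf{conf}}$ belongs to $\mathsf S(a_\mu,1)$. Its effects also have rate $1$ under $\mathcal N(0,1)$ noise.*

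**Proof.** Given $N$, let $F_N$ contain $0$ and all response functions at scales $j$ with $2^j\le N$. Scale $j$ contributes at most $2|\Sigma_j|$ functions, so $\log|F_N|\le CN^{1-a_\mu}$. Every other response has squared norm at most $v_j\le N^{-a_\mu}$ under its covariate law. Lemma A.2 gives rate $a_\mu$.

To learn the effect from oracle or Gaussian outcomes, set $\hat r_j=1$ if $I_j$ contains observations and their average outcome exceeds $1/16$. Otherwise set $\hat r_j=0$. The true effect on $I_j$ is a constant $r_j/8$ with $r_j\in\{0,1\}$.

Given covariates with $k$ points in $I_j$, the sub-Gaussian tail bound makes the probability of error at most $e^{-k/512}$. Since $k\sim\mathrm{Bin}(N,v_j)$,
$$\mathbb P(\hat r_j\ne r_j)\le e^{-cNv_j}. \tag{10}$$
The estimator $\sum_j\hat r_j\tau_j$ therefore has risk at most $\sum_jv_je^{-cNv_j}$, which is $O(1/N)$ by (7). ∎

**Proof of Theorem 4.1.** If $a_\mu=1$, then $a_\tau=1$ and $m^{-1}\le n^{-1}$. The family $\{P^\tau:\tau\in\mathcal T_1\}$ suffices by Lemma B.1.

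Otherwise, take
$$\mathcal P=\mathcal P_{\mathsf{conf}}\cup\{P^\tau:\tau\in\mathcal T_{a_\tau}\}.$$
All effects are bounded by $1/8$. Since $a_\mu\le a_\tau$, Lemmas A.2, B.1 and B.3 show that $\mathcal P\in\mathsf S(a_\mu,a_\tau)$ and that (N) holds with Gaussian $K$. Lemma B.1 gives the lower bound $n^{-a_\tau}/400$.

For the other term, let $j$ be the least integer with $2^j\ge m$. In every instance, $\bar P$ is at least half of Lebesgue measure. By (8) and Lemma B.2,
$$\mathsf{Minimax}_{m,n}(\mathcal P)\ge\frac12\cdot\frac14\cdot\frac{v_j}{64}\cdot\frac34\ge c\,m^{-a_\mu}.$$
The larger of the two lower bounds is at least their average. ∎

### B.2 Proof of Theorem 4.2

The set of pairs $(\tau,\ell)$ with $\tau\in\mathcal T_{a_\mu}$ and integer $\ell\ge1$ is countable. Choose numbers $\theta_{\tau,\ell}\in(0,1/(4\ell))$ whose pairwise differences are irrational. This can be done one number at a time, since each step excludes only countably many values.

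Let $\mathcal P$ consist of the instances $P^{\tau,\ell}$ with uniform covariates in both groups and
$$\mu_0=\theta_{\tau,\ell},\qquad \mu_1=\tau+\theta_{\tau,\ell}.$$
Condition (B) holds. The control response has rate $1$ by the sample mean, and the treated response has rate $a_\mu$ by Lemma B.1.

Every $\tau\in\mathcal T_{a_\mu}$ takes rational values. An oracle outcome therefore lies in $-\theta_{\tau,\ell}+\mathbb Q$ in group $1$, and in $\theta_{\tau,\ell}+\mathbb Q$ in group $0$. In either group, one oracle outcome identifies $\tau$ exactly. Hence $\mathcal P\in\mathsf S(a_\mu,1)$.

Now fix $m$, $n$ and an estimator. We may clip it to $[-1,1]$, so that its loss is bounded. For each $\tau$, the law of the data under $P^{\tau,\ell}$ converges in total variation to its law under $P^\tau$ as $\ell\to\infty$. The effect and the covariate laws do not depend on $\ell$, so the risks converge as well. By Lemma B.1,
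$$\sup_{P\in\mathcal P}\mathsf{Risk}(\hat\tau;P)\ge\max_{\tau\in\mathcal T_{a_\mu,n}}\mathsf{Risk}(\hat\tau;P^\tau)\ge n^{-a_\mu}/400.\qquad∎$$

### B.3 Proof of Theorem 4.3

Choose disjoint intervals $E_j\subset(1/2,1]$ of lengths $\lambda_j$, and heights $H_j\ge1$, where
$$\lambda_j=\tfrac14(1-2^{-a_\tau})\,2^{-ja_\tau},\qquad H_j=2^{ja_\tau(1-a_\mu)/2}.$$
Modify each instance $P^{j,s,1}$ of $\mathcal P_{\mathsf{conf}}$ by adding $H_j$ to the treated outcome whenever $X\in E_j$. Leave the instances $P^{j,s,0}$ unchanged, and call the resulting family $\mathcal P$.

The noise is unchanged. The nonzero effects are now
$$\tau_j'=\tfrac18\mathbf 1_{I_j}+H_j\mathbf 1_{E_j},\qquad c\,2^{-ja_\mu a_\tau}\le\|\tau_j'\|^2\le C\,2^{-ja_\mu a_\tau}. \tag{11}$$
These norms are the same under every covariate law in the family.

**Lemma B.4.** *The family $\mathcal P$ belongs to $\mathsf S(a_\mu,a_\tau)$ and satisfies (N) with Gaussian $K$.*

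**Proof.** From oracle or Gaussian outcomes, compute the tests $\hat r_j$ of Lemma B.3 and return $\sum_j\hat r_j\tau_j'$. By (10), (11) and (7), the risk is at most
$$C\sum_j2^{-ja_\mu a_\tau}\exp(-cN2^{-ja_\mu})\le CN^{-a_\tau}.$$

The control laws have not changed. To learn $\mu_1$ on $[0,1/2]$, replace the outcomes with $X>1/2$ by zero and use the response learner of Lemma B.3.

On $E_j$, predict $H_j$ if there are observations and their average exceeds $H_j/2$, and predict $0$ otherwise. On the rest of $(1/2,1]$, predict $0$. Since $H_j\ge1$, the argument for (10) bounds the error probability on $E_j$ by $e^{-cN\lambda_j}$. By (7), the additional risk is at most
$$\sum_jH_j^2\lambda_je^{-cN\lambda_j}\le C\sum_j2^{-ja_\mu a_\tau}\exp(-cN2^{-ja_\tau})\le CN^{-a_\mu}.\qquad∎$$

**Proof of Theorem 4.3.** Let $j$ be the least integer with $2^j\ge\max\{m,n^{1/a_\tau}\}$. The modification affects the data only if a treated covariate falls in $E_j$, which has probability at most $n\lambda_j\le1/4$. By Lemma B.2, the two mixtures at scale $j$ are still within total variation distance $1/2$. Equations (8) and (11) give
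$$\mathsf{Minimax}_{m,n}(\mathcal P)\ge\frac{\|\tau_j'\|^2}{16}\ge c\,2^{-ja_\mu a_\tau}\ge c'\min\{m^{-a_\mu a_\tau},\,n^{-a_\mu}\}.$$
Lemma B.4 supplies the remaining claims. ∎

## Appendix C. Proofs of the upper bounds

### C.1 Proof of Theorem 5.1

Write $\Delta_j=\mathbb E\|\hat f_j-\tau\|_Q^2$, so that $\Delta_{-1}\le B^2$. Every $\hat f_j$ is an average of functions bounded by $B$. The bootstrap laws are therefore well defined.

**Lemma C.1.** *Under the assumptions of Theorem 5.1, for $0\le j\le J$,*
$$\Delta_j\le3C_02^{-ja}+13\|b\|_Q^2+\tfrac14\Delta_{j-1}.$$

**Proof.** Let $N=2^j$. Condition on the earlier rounds and on the covariates $x_1,\dots,x_N$ of round $j$. The functions $f_y$ and the prior $\pi$ are then fixed, and the $qN$ observations used for weighting remain i.i.d. Apply Lemma A.1 with
$$\rho=\bigotimes_{i=1}^NK\big(\cdot\mid x_i,\tau(x_i)\big),$$
and average over the conditioning.

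If the $x_i$ are drawn from $Q$ and then $y$ is drawn from $\rho$, the pairs $(x_i,y_i)$ form exactly the sample on which $\mathcal A$ is assumed accurate. Thus
$$\mathbb E\int\|f_y-\tau\|_Q^2\,\rho(dy)\le C_0N^{-a}.$$
The $x_i$ are independent of $\hat f_{j-1}$. By (1) and the additivity of KL over products,
$$\mathbb E\,\mathrm{KL}(\rho\|\pi)\le L\sum_{i=1}^N\mathbb E\big(\tau(x_i)-\hat f_{j-1}(x_i)\big)^2=LN\Delta_{j-1}.$$
The last term in Lemma A.1 therefore has expectation at most $26VL\Delta_{j-1}/q\le\Delta_{j-1}/4$. ∎

**Proof of Theorem 5.1.** If $n\le q$, the error is at most $B^2$ and the bound holds. Otherwise, iterating Lemma C.1 gives
$$\Delta_J\le3C_0\sum_{j=0}^J4^{j-J}2^{-ja}+\frac{52}3\|b\|_Q^2+4^{-(J+1)}B^2 .$$
Since $a\le1$, the sum equals $2^{-Ja}\sum_{i=0}^J2^{-i(2-a)}\le2\cdot2^{-Ja}$. Hence
$$\Delta_J\le18\|b\|_Q^2+(6C_0+B^2)\,2^{-Ja}.$$
The maximality of $J$ implies $2^J>n/(4(q+1))$, which proves the theorem. ∎

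### C.2 Proof of Theorem 5.2

Condition on the control sample and on $\hat\mu_0$. The treated pairs $(X,D)$, with $D=Y-\hat\mu_0(X)$, are i.i.d. Their covariate law is $P_1$, their conditional variance is at most $\sigma^2$, and
$$\mathbb E[D\mid X]=\tau(X)+b(X),\qquad b=\mu_0-\hat\mu_0.$$
Conditions (B) and (N) give the hypotheses of Theorem 5.1, with constants that are uniform over $\mathcal P$. Applying that theorem and averaging over $\hat\mu_0$ yields
$$\mathbb E\|\hat\tau_1-\tau\|_{P_1}^2\le18\kappa\,\mathbb E\|\hat\mu_0-\mu_0\|_{P_0}^2+Cn^{-a_\tau}\le C'(m^{-a_\mu}+n^{-a_\tau}).$$
Since $\bar P\le\kappa P_1$, the bound on $\mathsf{Risk}(\hat\tau_1;P)$ follows.

For $\hat\tau_0$, condition on $\hat\mu_1$ and repeat the argument in the control group, with $D=\hat\mu_1(X)-Y$ and $b=\hat\mu_1-\mu_1$. ∎
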